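# Rényi Divergence Thresholds and Perfect Sampling for the Continuous Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Wu showed that the Gibbs measure $\mu$ of the continuous random energy model (CREM) of depth $N$ can be sampled in polynomial time, up to a small total variation error, when $\beta<\beta_{\min}$. We ask whether the error can be made multiplicative, or removed. We consider covariance functions with piecewise continuous derivative, and algorithms that query the energies of tree vertices. For each $q\in(1,\infty)$, an output law $\hat\mu$ with small Rényi divergence $D_q(\mu\|\hat\mu)$ is achievable in polynomial time, with high probability over the disorder, if and only if $\beta\le\beta_{\min}/\sqrt q$. Above this threshold, every subexponential algorithm has divergence linear in $N$. We give a Parisi-type formula for the optimal slope at every temperature, and linear-time samplers that approach it. In contrast, for every $\beta<\beta_{\min}$ we give a sampler whose output law is exactly $\mu$, outside a set of disorders of probability $\delta$. Outside that set, its running time exceeds $t$ with probability at most $\mathrm{poly}(N/\delta)\,t^{-(1-\beta^2/\beta_{\min}^2)}$. This exponent of $t$ is optimal.

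## 1 Introduction

Random energy models were introduced by Derrida [Der81] as solvable caricatures of spin glasses. In the continuous version of Bovier and Kurkova [BK04], the configurations are the leaves of a binary tree, and the correlation of two energies depends on where their paths separate. The tree structure allows unconditional lower bounds on algorithms, so the model is a good place to find out which sampling guarantees are possible. In this paper we study guarantees that remain meaningful for very rare events.

### 1.1 The continuous random energy model

Let $\mathbb T_N=\bigcup_{n=0}^N\{0,1\}^n$ be the binary tree of depth $N$, and let $|v|$ be the depth of a vertex $v$.

**Definition 1.1.** Let $A:[0,1]\to[0,\infty)$ be non-decreasing with $A(0)=0$, and put $\sigma_n^2=N\big(A(\frac nN)-A(\frac{n-1}N)\big)$. The *disorder* is a family of independent standard Gaussians $\xi_v$, one for each non-root vertex. Set $Y_v=\sigma_{|v|}\xi_v$. The *energy* $X_v$ is the sum of the $Y$'s on the path from the root to $v$. The *partition function* and *Gibbs measure* at inverse temperature $\beta>0$ are
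$$Z=\sum_{|v|=N}e^{\beta X_v},\qquad \mu(v)=\frac{e^{\beta X_v}}{Z}\quad(|v|=N).$$

An algorithm knows $A,\beta,N$ and may adaptively query $X_v$ at any vertex. It outputs a leaf, whose law given the disorder is denoted by $\hat\mu$. In upper bounds, a query, an operation on real numbers and a uniform random variable each have unit cost. In lower bounds we count only queries.

Lee and Wu [LW24] achieve $\mathrm{TV}(\hat\mu,\mu)\le\varepsilon$ in polynomial time at high temperature. This allows $\hat\mu$ to ignore, or greatly inflate, any event of probability below $\varepsilon$. The usual way to exclude such errors is the Rényi divergence
$$D_q(\mu\|\nu)=\frac1{q-1}\ln\sum_v\mu(v)^q\nu(v)^{1-q},\qquad D_\infty(\mu\|\nu)=\max_v\ln\frac{\mu(v)}{\nu(v)}.$$
Hölder's inequality gives, for every set $G$ of leaves and $q\in(1,\infty)$,
$$e^{(q-1)D_q(\mu\|\hat\mu)}\ge\mu(G)^q\,\hat\mu(G)^{1-q}.\tag{1.1}$$
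Thus a bound on $D_q(\mu\|\hat\mu)$ forces the sampler to cover every event, however rare. For $q=2$ it is a bound on the $\chi^2$ divergence, which is the variance of the importance weight $\mu/\hat\mu$. We ask at which temperatures such a bound is achievable, and whether one can even have $\hat\mu=\mu$.

### 1.2 Main results

The following assumption is in force throughout.

**Assumption 1.2.** We have $A(t)=\int_0^tA'$ and $A(1)=1$, where $A'\ge0$ is bounded, right-continuous and piecewise continuous, with finitely many jumps. Define
$$a_{\max}=\sup_{[0,1)}A',\qquad \beta_{\min}=\sqrt{\frac{2\ln2}{a_{\max}}},\qquad \kappa=\frac{\beta_{\min}^2}{\beta^2}.$$

The samplers of [LW24] work for $\beta<\beta_{\min}$, that is, for $\kappa>1$. Our first theorem shows that this phase contains a sharp computational transition for each $q$.

**Theorem 1.3 (Rényi threshold).** Let $q\in(1,\infty)$.

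1. Suppose $\beta\le\beta_{\min}/\sqrt q$ and $\varepsilon,\delta\in(0,\frac12]$. With a suitable width, Algorithm 1 runs in time $(N/\varepsilon\delta)^{C}$, where $C=C(q)$, and satisfies $D_q(\mu\|\hat\mu)\le\varepsilon$ with probability at least $1-\delta$ over the disorder.
2. Suppose $\beta>\beta_{\min}/\sqrt q$. There is $c>0$ such that, for large $N$, every algorithm making at most $e^{cN}$ queries has $D_q(\mu\|\hat\mu)\ge cN$ with probability at least $1-e^{-cN}$.

The threshold itself belongs to the easy side. Since $D_\infty\ge D_q$, part 2 also rules out a subexponential sampler with $\hat\mu\ge e^{-o(N)}\mu$ pointwise, at every $\beta>0$.

Next we find the best achievable divergence. Let $\hat A$ be the concave hull of $A$. The limiting free energy is
$$F_\beta=\int_0^1f\Big(\beta\sqrt{\hat A'(t)}\Big)dt,\qquad f(x)=\begin{cases}\ln2+x^2/2,&x\le\sqrt{2\ln2},\\ x\sqrt{2\ln2},&x>\sqrt{2\ln2}.\end{cases}\tag{1.2}$$
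Put $b(t)=q\beta\sqrt{A'(t)}$ and
$$h(\theta,b)=\theta\ln2+\frac{b^2}{2\theta},\qquad H(u,b)=\max\{h(u,b),\,h(u+q-1,b)\}.$$
With the infimum taken over non-increasing $u:[0,1]\to[1,\infty)$, define
$$\Phi_q=\inf_u\int_0^1H(u(t),b(t))\,dt,\qquad \mathcal R_q=\frac{\Phi_q-qF_\beta}{q-1}.\tag{1.3}$$

**Theorem 1.4 (Optimal divergence).** Let $\beta>0$, $q\in(1,\infty)$ and $\eta>0$. There is $c>0$ such that parts 1 and 2 hold for large $N$.

1. With suitable parameters, Algorithm 3 runs in time $O(N)$ and satisfies $D_q(\mu\|\hat\mu)\le(\mathcal R_q+\eta)N$ with probability at least $1-e^{-cN}$.
2. Every algorithm making at most $e^{cN}$ queries has $D_q(\mu\|\hat\mu)\ge(\mathcal R_q-\eta)N$ with probability at least $1-e^{-cN}$.
3. We have $\mathcal R_q\ge0$, with equality if and only if $\beta\le\beta_{\min}/\sqrt q$. For the branching random walk $A(t)=t$ and $\beta\ge\beta_{\min}/\sqrt q$,
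$$\mathcal R_q=\frac{\ln2\,\sqrt{(q-1)^2+4q^2\beta^2/\beta_{\min}^2}-qF_\beta}{q-1}.$$

For example, efficient $\chi^2$ sampling of the branching random walk ends at $\beta=\sqrt{\ln2}$. At the static critical point $\beta=\sqrt{2\ln2}$, the optimal slope is $\mathcal R_2=(\sqrt{17}-4)\ln2$.

These results might suggest that exact sampling is out of reach. It becomes possible, for all $\beta<\beta_{\min}$, once the running time is allowed a heavy tail.

**Theorem 1.5 (Perfect sampling).** Suppose $\beta<\beta_{\min}$.

1. Let $\delta\in(0,\frac12]$. With probability at least $1-\delta$ over the disorder, Algorithm 2 has $\hat\mu=\mu$, and its running time $T$ satisfies
$$\mathbf P(T>t)\le(N/\delta)^{C}\,t^{-(1-1/\kappa)}\quad\text{for all }t\ge1.$$
Here $C=C(\kappa)$, and $\mathbf P$ refers to the randomness of the algorithm alone.
2. For every $\alpha>1-1/\kappa$ there is $c>0$ with the following property for large $N$. For any algorithm, with $T$ its number of queries, the disorders on which both $\hat\mu=\mu$ and $\mathbf P(T>t)\le e^{cN}t^{-\alpha}$ for all $t\ge1$ have probability at most $e^{-cN}$.

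Part 1 removes the error $\varepsilon$ from the guarantee of [LW24], although a typical run reads only polynomially many of the $2^N$ leaf energies. As in that work, the algorithm does not certify that the disorder is good. Part 2 with $\alpha=1$ shows that exact sampling takes exponential *expected* time. Truncating Algorithm 2 shows that the two directions of Rényi divergence behave very differently.

**Corollary 1.6.** Suppose $\beta<\beta_{\min}$ and $\varepsilon,\delta\in(0,\frac12]$. There is an algorithm with worst-case running time $(N/\varepsilon\delta)^{C(\kappa)}$ such that $D_\infty(\hat\mu\|\mu)\le\varepsilon$ with probability at least $1-\delta$.

To state the algorithms, let
$$\zeta_v=\tfrac12\exp\big(\beta Y_v-\tfrac12\beta^2\sigma_{|v|}^2\big).$$
Let $w_v$ be the product of the $\zeta$'s on the path to $v$, and let $W_n=\sum_{|v|=n}w_v$. Then $W_n$ is a martingale of mean one, and $\mu(v)=w_v/W_N$.

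> **Algorithm 1 (Beam sampler).** *Input:* a width $M=2^m$. If $m>N$, replace $m$ by $N$.
>
> 1. Set $\omega_m(v)=w_v$ for all $|v|=m$, and $S_m=W_m$.
> 2. For $n=m+1,\dots,N$:
>    - *Branch.* Give both children $vx$ of each $v$ with $\omega_{n-1}(v)>0$ the weight $\omega_{n-1}(v)\zeta_{vx}$. Let $S_n$ be the total weight.
>    - *Merge.* While two vertices have positive weights $y_1,y_2<S_n/M$, choose one of them with probability proportional to its weight. Give it weight $y_1+y_2$ and give the other weight $0$. Call the final weights $\omega_n$.
> 3. Put $S=S_N$. Output a leaf $V$ drawn from $\omega_N/S$.

> **Algorithm 2 (Perfect sampler).** *Input:* a width $M$ and a scale $B$, chosen in Section 4.
>
> Let $\mathcal I_0=(0,1]$ and $\mathcal I_k=(2^{k-1},2^k]$ for $k\ge1$. A *$k$-trial* runs Algorithm 1 afresh and succeeds with probability $2^{-k}(S/B)\mathbf 1\{S/B\in\mathcal I_k\}$. Let $\pi_k$ be its overall success probability, which is unknown. Repeat the following *round* until there is an output.
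>
> 1. Draw $k\ge0$ with probability $c_k=(1-2^{1-\kappa})2^{-k(\kappa-1)}$. Set $K_k=2^{k\kappa+1}$.
> 2. Apply a Bernoulli factory (Lemma 4.1) to $k$-trials, to flip a coin with heads probability $K_k\pi_k$.
> 3. On heads, run new $k$-trials until one succeeds, and output its leaf $V$.

> **Algorithm 3 (Tempered sampler).** *Input:* a block length $L$ and a non-increasing $u:[0,1]\to[1,\infty)$.
>
> Put $n_k=\min\{kL,N\}$, $u_k=u(n_{k-1}/N)$ and $\gamma_k=q\beta/(u_k+q-1)$. Start at the root. For $k=1,\dots,\lceil N/L\rceil$, move from the current vertex $x$ to a descendant $y$ at depth $n_k$, with probability proportional to $e^{\gamma_k(X_y-X_x)}$. Output the leaf reached.

The exponents can be guessed from a rough calculation for the branching random walk. A subtree whose partition function is $e^x$ times its mean occurs with probability about $e^{-\kappa x}$. Such subtrees together carry Gibbs mass about $e^{-(\kappa-1)x}$, and they exist up to $x$ of order $N$. An algorithm with $T$ queries finds one with probability at most about $Te^{-\kappa x}$. The right side of (1.1) is then $e^{(q-\kappa)x}/T^{q-1}$, which is exponentially large when $q>\kappa$. An exact sampler must instead spend time $e^{\kappa x}$ with probability $e^{-(\kappa-1)x}$, which gives the tail exponent $1-1/\kappa$.

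### 1.3 Background and related works

Addario-Berry and Maillard [AM20] found the algorithmic threshold for optimization in the CREM and raised the sampling problem. Ho and Maillard [HM22], for the branching random walk, and Ho [Ho23], in general, determined when $\mathrm{KL}(\hat\mu\|\mu)=o(N)$ is efficiently achievable. For concave $A$ it is achievable at every temperature. Algorithm 3 is their block sampler with the inverse temperature $\beta$ replaced by a schedule $\gamma_k\le\beta$. The device of revealing whole blocks of the tree in a lower bound comes from [AM20] and is also used in [Ho23].

The closest work is that of Lee and Wu [LW24]. Besides giving two total variation samplers, they bound the moments of $W_N$ of order below $\kappa$. They also show that their Markov chain has an exponentially small spectral gap for the branching random walk, and take this as evidence that Markov chains cannot avoid an algebraic dependence on $\varepsilon$. These observations prompted our question. Moment thresholds for such martingales go back to Kahane and Peyrière [KP76] and Biggins [Big92]; see [Wu26] for recent results with decreasing variances. To our knowledge, they have not previously been identified with the limits of efficient sampling.

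Algorithm 1 is a particle filter that never duplicates a particle, in the manner of Fearnhead and Clifford [FC03]. Its merging rule is a form of pivotal sampling [DT98]. Bounding the divergence of a particle filter through its estimate of the normalizing constant is a known idea; see Huggins and Roy [HR19]. Golowich et al. [GCR+26] give general total variation bounds for particle filters on trees, with geometric convergence when subtree partition functions are known up to a uniform constant factor. The CREM does not supply such uniform estimates.

Bernoulli factories have been used for perfect simulation in [FH12, LDŁ14], and we use Huber's [Hub16]. Rapid mixing can also be converted into perfect sampling [GLMP24], but the chain of [LW24] lacks the necessary gap. For recent progress on approximate sampling of the Sherrington–Kirkpatrick model, see [LSS26].

### 1.4 Notation

We write $\mathbf P,\mathbf E$ for the randomness of an algorithm with the disorder fixed, and $\mathbb P,\mathbb E$ for all randomness together. The $\sigma$-algebra $\mathcal F_n$ is generated by the disorder up to depth $n$. We write $s_\pm=\max\{\pm s,0\}$. Integrals without limits are over $[0,1]$. Constants $c,C>0$ may change from line to line and never depend on $N$, $\varepsilon$ or $\delta$.

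### 1.5 Structure of the paper

Section 2 collects estimates on the partition function. Sections 3 and 4 analyze Algorithms 1 and 2, using only the bound $\sigma_n^2\le a_{\max}$. Section 5 constructs sets of leaves that are hard to find and proves Theorem 1.5(2). Section 6 proves Theorem 1.4 and deduces Theorem 1.3(2).

## 2 Free energy and moments of the partition function

We use one known result about the CREM.

**Lemma 2.1.** For every $\beta,\eta>0$ there is $c>0$ such that, for large $N$, we have $|\ln Z-NF_\beta|\le\eta N$ with probability at least $1-e^{-cN}$. This remains true without the normalization $A(1)=1$.

*Proof.* The convergence $N^{-1}\mathbb E\ln Z\to F_\beta$ is [BK04, Theorem 3.3]; for Riemann integrable $A'$ see [Ho23, (1.4) and Fact A.2]. Rescaling $\beta$ removes the normalization. Finally, $\ln Z$ is a $\beta\sqrt{NA(1)}$-Lipschitz function of the disorder, so Gaussian concentration applies. ∎

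All our moment bounds rest on the following inequality, proved in Appendix A.

**Lemma 2.2.** Let $r>1$, and let $U_i\ge0$ be independent with $\mathbb EU_i=1$ and $\|U_i\|_r\le D$. For every finite vector $x$ with nonnegative entries and every $\eta\in(0,1]$,
$$\mathbb E\Big(\sum_ix_iU_i\Big)^r\le(1+\eta)\|x\|_1^r+C\eta^{-2r}\|x\|_r^r,$$
where $C$ depends only on upper bounds for $r$ and $D$.

Since $\beta^2a_{\max}/2=(\ln2)/\kappa$, for $r>1$ we have
$$\mathbb E[\zeta_{v0}^r+\zeta_{v1}^r]\le\rho_r:=2^{1-r}e^{r(r-1)\beta^2a_{\max}/2}=2^{(r-1)(r/\kappa-1)}.\tag{2.1}$$
In particular, $\rho_r\le1$ exactly when $r\le\kappa$.

**Lemma 2.3.** Let a binary tree of depth $L\ge1$ carry independent centered Gaussian edge variables, whose variances depend only on the depth and are at most $z^2$. Let $Z'$ be its partition function at inverse temperature one. For $r>1$ and $\rho=2^{1-r}e^{r(r-1)z^2/2}$,
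$$\mathbb E\big(Z'/\mathbb EZ'\big)^r\le C\sum_{n=0}^{L-1}(n+1)^{4r}\rho^n.\tag{2.2}$$
Consequently,
$$\ln\mathbb E(Z')^r\le L\max\Big\{r\Big(\ln2+\frac{z^2}2\Big),\ \ln2+\frac{r^2z^2}2\Big\}+C\ln(2L).\tag{2.3}$$
The constants depend only on upper bounds for $r$ and $z$.

*Proof.* Define $\zeta_v,w_v,W_n$ for this tree, so that $W_L=Z'/\mathbb EZ'$. As in (2.1), $\mathbb E\sum_{|v|=n}w_v^r\le\rho^n$. Condition on $\mathcal F_n$ and apply Lemma 2.2 with entries $w_v/2$, variables $2\zeta_{vx}$ and $\eta=(n+1)^{-2}$. This gives
$$\mathbb EW_{n+1}^r\le\big(1+(n+1)^{-2}\big)\mathbb EW_n^r+C(n+1)^{4r}\rho^n.$$
The product of the factors $1+(n+1)^{-2}$ converges, which proves (2.2). For (2.3), bound the sum by $L^{4r+1}\max\{1,\rho\}^L$ and use $\mathbb EZ'\le(2e^{z^2/2})^L$. ∎

**Lemma 2.4.** Suppose $1<r\le\kappa$. There is $C=C(r)$ such that $\mathbb P(W_N<\delta^C)\le\delta$ for all $\delta\in(0,\frac12]$.

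*Proof.* Let $W^v$ be the sum of $w_y/w_v$ over the leaves $y$ below $v$. It has mean one. For $p=(1+r)/2$, we have $\rho_p\le2^{(p-1)(p/r-1)}<1$, so (2.2) gives $\mathbb E(W^v)^p\le C$. Hölder's inequality then gives $\mathbb P(W^v\ge\frac12)\ge c$.

Let $k=\min\{N,\lceil c^{-1}\ln(2/\delta)\rceil\}$. The variables $W^v$ at depth $k$ are independent, and all equal $1$ if $k=N$. So with probability at least $1-\delta/2$, one of them is at least $\frac12$. Choose the first such $v$, or a fixed $v$ if there is none. This choice is independent of $\mathcal F_k$. Hence $\ln w_v$ is Gaussian, with mean at least $-2k\ln2$ and variance at most $2k\ln2$. It follows that $w_v\ge2\delta^C$ with probability at least $1-\delta/2$. Now use $W_N\ge w_vW^v$. ∎

## 3 Beam sampler

We first bound the moments of the total weight $S$ for a fixed, typical disorder. A Rényi bound then follows from Hölder's inequality.

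Merging preserves the total weight and leaves at most one positive weight below $S_n/M$. So $\omega_n$ has at most $M$ positive entries, and Algorithm 1 runs in time $O(NM)$. Each merge also preserves the conditional mean of every weight. By induction $\mathbf E\,\omega_n(v)=w_v$, and therefore
$$\mathbf E\big[S\,\mathbf 1\{V=v\}\big]=w_v\quad\text{for every leaf }v,\qquad\mathbf ES=W_N.\tag{3.1}$$

**Lemma 3.1.** Suppose $1<r\le\kappa$ and $\varepsilon,\delta\in(0,\frac12]$. There is $C=C(r)$ such that, if $M\ge(N/\varepsilon\delta)^C$, then with probability at least $1-\delta$ over the disorder,
$$\mathbf ES^r\le(1+\varepsilon)W_N^r\qquad\text{and}\qquad\delta^C\le W_N\le\delta^{-C}.$$

*Proof.* By Lemma 2.4 and Markov's inequality, the bounds on $W_N$ fail with probability at most $\delta/4$. If $m\ge N$ then $S=W_N$, so assume $m<N$. For $n\ge m$ set
$$\mathcal S_n=\mathbb E[S_n^r\mid\mathcal F_m],\qquad\mathcal Q_n=\mathbb E\Big[\sum_v\omega_n(v)^r\Bigm|\mathcal F_m\Big].$$

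*Step 1: a recursion.* The weights $\omega_{n-1}$ are independent of the disorder at depth $n$. They sit on distinct vertices, so branching multiplies them by independent variables. Fix $\eta\le1/(2N)$ and let $K=C\eta^{-2r}$ be the coefficient in Lemma 2.2. Then
$$\mathcal S_n\le(1+\eta)\mathcal S_{n-1}+K\mathcal Q_{n-1}.$$
By (2.1) and $\rho_r\le1$, branching does not increase the expected sum of $r$th powers. Every weight created by merging is less than $2S_n/M$, and these weights sum to at most $S_n$. Hence
$$\mathcal Q_n\le\mathcal Q_{n-1}+(2/M)^{r-1}\mathcal S_n.$$
Since $S_n$ is a martingale, $\mathcal S_n$ is non-decreasing. Thus $\mathcal Q_n\le\mathcal Q_m+N(2/M)^{r-1}\mathcal S_n$. Suppose that
$$KN(2/M)^{r-1}\le\eta.\tag{3.2}$$
Then $\mathcal S_n\le(1+2\eta)\mathcal S_{n-1}+K\mathcal Q_m$, and so
$$\mathcal S_N\le e^{2\eta N}\big(W_m^r+NK\mathcal Q_m\big).$$

*Step 2: comparison with $W_N$.* Let $\Delta=\mathbf ES^r-W_N^r$. Jensen's inequality gives both $\Delta\ge0$ and $\mathbb E[W_N^r\mid\mathcal F_m]\ge W_m^r$. As $e^{2\eta N}\le1+4\eta N\le3$, we obtain
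$$\mathbb E[\Delta\mid\mathcal F_m]\le4\eta NW_m^r+3NK\mathcal Q_m.\tag{3.3}$$

*Step 3: the initial weights.* At $r=\kappa$, the mean of $\mathcal Q_m$ need not decay with $m$. Its typical value does decay. With $p=(1+r)/2$,
$$\mathcal Q_m\le\Big(\sum_{|v|=m}w_v^p\Big)^{r/p},\qquad\mathbb E\sum_{|v|=m}w_v^p\le\rho_p^m\le M^{-c},\qquad c=(p-1)(1-p/r)>0.$$
By Markov's inequality, each of the bounds
$$W_m\le4/\delta,\qquad\sum_{|v|=m}w_v^p\le4M^{-c}/\delta,\qquad\Delta\le(4/\delta)\,\mathbb E[\Delta\mid\mathcal F_m]$$
fails with probability at most $\delta/4$. When they and the bounds on $W_N$ hold, (3.3) gives
$$\Delta/W_N^r\le\delta^{-C_1}N\big(\eta+\eta^{-2r}M^{-c}\big)$$
for some $C_1=C_1(r)$. Take $\eta=\varepsilon\delta^{C_1}/(2N)$. If $M$ is at least a sufficiently large power of $N/\varepsilon\delta$, then (3.2) holds and the last display is at most $\varepsilon$. ∎

*Proof of Theorem 1.3(1).* The hypothesis says that $q\le\kappa$. By (3.1) and Hölder's inequality,
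$$w_v\le\mathbf E\big[S^q\mathbf 1\{V=v\}\big]^{1/q}\,\hat\mu(v)^{1-1/q}.$$
Raise this to the power $q$, rearrange and sum over $v$ to get
$$e^{(q-1)D_q(\mu\|\hat\mu)}\le\mathbf ES^q/W_N^q.$$
Apply Lemma 3.1 with $r=q$ and accuracy $\min\{1,q-1\}\varepsilon$, taking the least permitted power of two as the width. ∎

## 4 Perfect sampler

By (3.1), biasing a run of Algorithm 1 by $S$ makes its leaf an exact Gibbs sample. Ordinary rejection sampling would need a bound on $S$ that holds in every run. We have only a moment bound, so we treat each dyadic range of $S$ separately.

**Lemma 4.1** ([Hub16, Theorem 1], with $\epsilon=\frac12$). Let $K>1$ be known, and suppose we can flip a coin of unknown bias $\pi\le1/(2K)$. There is an algorithm that produces an exact Bernoulli$(K\pi)$ variable using at most $19K$ flips in expectation.

Huber's algorithm makes at least one flip and does $O(1)$ other work per flip.

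*Proof of Theorem 1.5(1).* Apply Lemma 3.1 with $r=\kappa$ and $\varepsilon=\frac12$. Take the least permitted power of two as the width, and set $B=16\delta^{-C}$. Fix a disorder satisfying the conclusion of that lemma. Then
$$(\mathbf ES^\kappa)^{1/\kappa}\le B/8,\qquad W_N\ge1/B.$$
We have $\pi_0\le\mathbf ES/B\le\frac18$. For $k\ge1$, Markov's inequality gives $\pi_k\le\mathbf P(S>2^{k-1}B)\le2^{-k\kappa}/4$. Thus $K_k\pi_k\le\frac12$ for all $k$, and Lemma 4.1 applies.

*Correctness.* Since $c_kK_k2^{-k}=2(1-2^{1-\kappa})$, one round outputs $v$ with probability
$$\sum_{k\ge0}c_kK_k\,\mathbf E\Big[2^{-k}\frac SB\mathbf 1\{S/B\in\mathcal I_k,\ V=v\}\Big]=\frac{2(1-2^{1-\kappa})}B\,w_v.$$
The equality uses (3.1). This probability is proportional to $w_v$, so $\hat\mu=\mu$. The number of rounds is geometric, with mean at most $CB^2$.

*Running time.* Let $\Lambda$ be the number of trials in one round. Given $k$, the factory uses at most $19K_k$ trials on average. Step 3 is reached with probability $K_k\pi_k$ and then uses $1/\pi_k$ trials on average. Hence $\mathbf E[\Lambda\mid k]\le20K_k$. For $\tau\ge1$, splitting the sum at $2^{k\kappa}=\tau$ gives
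$$\mathbf E\min\{\Lambda,\tau\}\le\sum_{k\ge0}c_k\min\{20K_k,\tau\}\le C\tau^{1/\kappa}.$$
By Wald's identity, the total number $\Lambda_{\rm tot}$ of trials satisfies $\mathbf E\min\{\Lambda_{\rm tot},\tau\}\le CB^2\tau^{1/\kappa}$. Therefore
$$\mathbf P(\Lambda_{\rm tot}\ge\tau)\le CB^2\tau^{-(1-1/\kappa)}.$$
Each trial costs $O(NM)$, and both $M$ and $B$ are polynomial in $N/\delta$. ∎

*Proof of Corollary 1.6.* Run Algorithm 2 with failure probability $\delta/2$, and abort it after $(N/\varepsilon\delta)^C$ steps. For a good disorder and large $C$, the abort probability $p$ is at most $\varepsilon/4$. Make up to $j$ independent attempts, and output a fixed leaf $v_0$ if all of them abort. One attempt outputs $v$ with probability at most $\mu(v)$, so
$$\hat\mu(v)\le\frac{\mu(v)}{1-p}+p^j\mathbf 1\{v=v_0\}.$$
The Gaussian tail bound for $\ln w_{v_0}$, together with $W_N\le B$, gives $\mu(v_0)\ge e^{-CN}\delta^C$ outside a further event of probability $\delta/2$. Taking $j=O(N+\ln(1/\delta))$ makes $p^j\le\varepsilon\mu(v_0)/2$. Then $\hat\mu\le(1+\varepsilon)\mu$. ∎

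## 5 Leaves that are hard to find

Both lower bounds come from leaves whose paths follow a prescribed profile. We show that a profile is present in the tree if its *cumulative* entropy stays nonnegative. An algorithm, however, pays for every stretch on which the *local* entropy is negative.

### 5.1 Gibbs mass and query cost of a profile

For a step function $z:[0,1]\to[0,\infty)$, put $s(t)=\ln2-z(t)^2/2$. Call $z$ *admissible* if $\int_0^ts\ge0$ for all $t\in[0,1]$.

**Lemma 5.1.** Let $z$ be admissible, and let $J$ be the number of its pieces on which $s<0$. For every $\eta>0$ there are $c>0$ and a set $G$ of leaves, determined by the disorder, such that the following hold for large $N$.

1. With probability at least $1-e^{-cN}$,
$$\frac1N\ln\mu(G)\ge\int\big(s+\beta z\sqrt{A'}\big)-F_\beta-\eta.$$
2. Every algorithm making at most $T$ queries satisfies
$$\mathbb P(\text{it queries a leaf of }G)\le T^J\exp\Big(-N\int s_-+\eta N\Big).$$

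*Proof.* Let $z_n^2=N\int_{(n-1)/N}^{n/N}z^2$ with $z_n\ge0$. Let $\xi_n(v)$ be the disorder variable at the depth-$n$ ancestor of a leaf $v$. For $j\le J$, let $\bar z_j$ be the value of $z$ on the $j$th piece with $s<0$. Let $I_j$ be the set of depths $n$ for which $(\frac{n-1}N,\frac nN)$ lies in that piece. For a small $\lambda\in(0,1)$, define $G$ by the conditions

- (i) $\sum_nz_n\xi_n(v)\le N\big(\int z^2+\lambda\big)$;
- (ii) $X_v\ge N\big(\int z\sqrt{A'}-\lambda\big)$;
- (iii) $\sum_{n\in I_j}\xi_n(v)\ge(\bar z_j-\lambda)|I_j|$ for each $j\le J$.

*Part 1.* Define
$$\tilde w_v=2^{-N}\exp\Big(\sum_nz_n\xi_n(v)-\frac N2\int z^2\Big).$$
By Gaussian tilting, $\mathbb E\sum_{v\notin G}\tilde w_v$ is the probability that independent variables $\xi_n\sim\mathcal N(z_n,1)$ violate one of (i)–(iii). Since $N^{-1}\sum_n\sigma_nz_n\to\int z\sqrt{A'}$, this probability is at most $e^{-3c_1N}$ for some $c_1\in(0,\lambda]$.

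The field $\sum_nz_n\xi_n(v)$ is a CREM with covariance function $t\mapsto\int_0^tz^2$. By admissibility this function is at most $2t\ln2$, so its concave hull has slope at most $2\ln2$. By (1.2), its free energy at inverse temperature one is $\ln2+\frac12\int z^2$. Lemma 2.1 and Markov's inequality now show that, with probability at least $1-e^{-cN}$,
$$\sum_v\tilde w_v\ge e^{-c_1N},\qquad\sum_{v\notin G}\tilde w_v\le e^{-2c_1N},\qquad Z\le e^{N(F_\beta+\lambda)}.$$
On this event $\sum_{v\in G}\tilde w_v\ge e^{-2\lambda N}$. By (i), each term is at most $\exp(-N\int s+\lambda N)$. Hence $|G|\ge\exp(N\int s-3\lambda N)$. Combining this with (ii) and the bound on $Z$ proves part 1 when $\lambda$ is small.

*Part 2.* For a vertex $x$ at depth $\min I_j-1$, call the variables $\xi_y$ with $y$ below $x$ and $|y|\in I_j$ a *$j$-block*. Call the block *steep* if some path through it satisfies (iii) for this $j$. By a union bound, this has probability at most
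$$p_j=2^{|I_j|}\exp\big(-\tfrac12(\bar z_j-\lambda)^2|I_j|\big).$$

Fix the algorithm's random seed, and reveal in advance all variables that belong to no block. When the algorithm queries $v$, reveal every block met by the path from the root to $v$. This information determines $X_v$. Each query reveals at most one new $j$-block for each $j$. Which blocks it reveals is determined by the past. So, given the past, the new blocks are independent and have their original laws.

Suppose a leaf of $G$ is queried. Then there are times $i_1,\dots,i_J\le T$ such that query $i_j$ reveals a new steep $j$-block. For fixed times, successive conditioning bounds the probability of this by $\prod_jp_j$. There are at most $T^J$ choices of times, and $\prod_jp_j\le\exp(-N\int s_-+\eta N)$ for small $\lambda$ and large $N$. ∎

### 5.2 Running time of exact samplers

*Proof of Theorem 1.5(2).* Write $\alpha_0=1-1/\kappa$. We may assume $\alpha<1$. Choose $\lambda>1$ with $\lambda^2\alpha_0<\alpha$, and let $\bar z=\kappa\beta\sqrt{a_{\max}}$. Then
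$$\ln2-\tfrac12\bar z^2=-(\kappa-1)\ln2,\qquad\tfrac12\big(\bar z-\beta\sqrt{a_{\max}}\big)^2=\alpha_0(\kappa-1)\ln2.$$

By right-continuity, there is an interval $I\subset(0,1)$ with $\kappa|I|\le\inf I$ on which $A'$ is as close to $a_{\max}$ as we wish. Put $y=(\kappa-1)|I|\ln2$. Set $z=\bar z$ on $I$. Off $I$, let $z\le\beta\sqrt{a_{\max}}$ be a step function approximating $\beta\sqrt{A'}$. We can make these choices so that
$$\tfrac12\int\big(z-\beta\sqrt{A'}\big)^2<\lambda\alpha_0y.$$
Off $I$ we have $s\ge\alpha_0\ln2$, while $\int_Is=-y$. Thus $z$ is admissible, with $J=1$.

Since $F_\beta=\ln2+\beta^2/2$, the bound in Lemma 5.1(1) equals $-\frac12\int(z-\beta\sqrt{A'})^2-\eta$. Taking $\eta$ small, we obtain a set $G$ with two properties:

- with probability at least $1-e^{-c'N}$, we have $\mu(G)\ge1/n$, where $n=\lceil e^{\lambda\alpha_0yN}\rceil$;
- $T'$ queries hit $G$ with probability at most $T'e^{-yN/\lambda}$.

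Let $\mathcal E$ be the set of disorders in the statement. Run $n$ independent copies of the algorithm and query each output. Abort if the copies together require more than
$$t=\big(8ne^{cN}/(1-\alpha)\big)^{1/\alpha}$$
queries. On $\mathcal E$ we have $\mathbf E\min\{T,t\}\le e^{cN}t^{1-\alpha}/(1-\alpha)$, so the abort probability is at most $\frac18$. If also $\mu(G)\ge1/n$, the procedure queries a leaf of $G$ with probability at least $1-e^{-1}-\frac18>\frac12$. It never makes more than $t+n$ queries. Therefore
$$\tfrac12\big(\mathbb P(\mathcal E)-e^{-c'N}\big)\le(t+n)\,e^{-yN/\lambda}.$$
The right side has exponential rate $(\lambda\alpha_0y+c)/\alpha-y/\lambda$. This is negative at $c=0$, so a sufficiently small $c>0$ gives $\mathbb P(\mathcal E)\le e^{-cN}$. ∎

## 6 The optimal divergence

We obtain the upper bound from fractional moments, with exponents prescribed by $u$. For the lower bound, we turn the optimality conditions for $u$ into an admissible profile.

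### 6.1 Tempered sampler

*Proof of Theorem 1.4(1).* Let $\lambda>0$ be small, and fix $u$ with $\int H(u,b)\le\Phi_q+\lambda$. Let $Z_k(x)$ be the normalizing sum when Algorithm 3 makes its $k$th move from $x$. For $|x|=n_k$, define
$$R_k(x)=\sum_ve^{q\beta(X_v-X_x)}\,\hat\mu(v\mid x)^{1-q}.$$
The sum is over leaves below $x$, and $\hat\mu(v\mid x)$ is the probability of reaching $v$ from $x$. At the leaves $R_k=1$, and at the root
$$(q-1)D_q(\mu\|\hat\mu)=\ln R_0-q\ln Z.\tag{6.1}$$

The choice of $\gamma_k$ gives $q\beta-(q-1)\gamma_k=u_k\gamma_k$. Summing over the descendants $y$ of $x$ at depth $n_k$, we get
$$R_{k-1}(x)=Z_k(x)^{q-1}\sum_ye^{u_k\gamma_k(X_y-X_x)}R_k(y).$$
The variables $R_k(y)$ are identically distributed and independent of $\mathcal F_{n_k}$. Raise both sides to the power $1/u_k\le1$ and use subadditivity. With $r_k=1+(q-1)/u_k\in(1,q]$, this gives
$$\mathbb ER_{k-1}^{1/u_k}\le\mathbb E\big[Z_k^{r_k}\big]\;\mathbb ER_k^{1/u_k}.$$
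Since $u_k\ge u_{k+1}$, Jensen's inequality gives $(\mathbb ER_k^{1/u_k})^{u_k}\le(\mathbb ER_k^{1/u_{k+1}})^{u_{k+1}}$. Iterating,
$$u_1\ln\mathbb ER_0^{1/u_1}\le\sum_ku_k\ln\mathbb EZ_k^{r_k}.$$

Let $b_k$ be the supremum of $b$ on $[n_{k-1}/N,n_k/N)$. Apply (2.3) with $z=b_k/(u_k+q-1)$ and $r=r_k$. After multiplication by $u_k$, the two terms of the maximum become $h(u_k+q-1,b_k)$ and $h(u_k,b_k)$. Hence
$$u_k\ln\mathbb EZ_k^{r_k}\le(n_k-n_{k-1})H(u_k,b_k)+C\ln(2L),$$
with $C$ independent of $k$ and $L$.

Choose a constant $L$ with $C\ln(2L)/L\le\lambda$. The functions $u$ and $b$ are Riemann integrable, and $H$ is Lipschitz on the relevant compact set. So $N^{-1}\sum_k(n_k-n_{k-1})H(u_k,b_k)\to\int H(u,b)$. For large $N$ it follows that
$$u_1\ln\mathbb ER_0^{1/u_1}\le N(\Phi_q+3\lambda).$$
By Markov's inequality, $\ln R_0\le N(\Phi_q+4\lambda)$ with probability at least $1-e^{-\lambda N/u_1}$. Now (6.1) and Lemma 2.1 give the claim for small $\lambda$. The running time is $O(2^LN)$. ∎

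### 6.2 Matching lower bound

For an admissible profile $z$, define
$$\mathcal V(z)=\int\big(s+(q-1)s_++bz\big).$$

**Lemma 6.1.** The supremum of $\mathcal V(z)$ over admissible $z$ is at least $\Phi_q$.

*Proof.* Divide $[0,1]$ into $K$ equal intervals, and let $b_k$ now be the infimum of $b$ on the $k$th interval. The function $\sum_kH(u_k,b_k)$ is convex and coercive, so it has a minimizer $(u_k)$ subject to $u_1\ge\dots\ge u_K\ge1$. There are subgradients $g_k$ of $H(\cdot,b_k)$ at $u_k$ such that $\sum_kg_k(u_k'-u_k)\ge0$ for every feasible $u'$. First take $u'$ to be $u$ with $1$ added to its first $j$ coordinates, and then take $u'\equiv1$. This gives
$$\sum_{k\le j}g_k\ge0\quad\text{for all }j,\qquad\sum_k(u_k-1)g_k\le0.\tag{6.2}$$

Write $\theta_k=u_k+q-1$. A subgradient of a maximum is a convex combination of the derivatives of the terms attaining it. Thus
$$g_k=\alpha_k\,\partial_\theta h(\theta_k,b_k)+(1-\alpha_k)\,\partial_\theta h(u_k,b_k),\qquad\alpha_k\in[0,1].$$
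Here $\alpha_k>0$ only if $h(\theta_k,b_k)$ attains the maximum, and $\alpha_k<1$ only if $h(u_k,b_k)$ does. By convexity of $h$, the first derivative is nonnegative when $\alpha_k>0$, and the second is nonpositive when $\alpha_k<1$.

Set $z=b_k/\theta_k$ on the first fraction $\alpha_k$ of the $k$th interval, and $z=b_k/u_k$ on the rest. When $z=b_k/\theta$, we have
$$s=\partial_\theta h(\theta,b_k),\qquad\theta s+b_kz=h(\theta,b_k).$$
So on the $k$th interval, $s$ is first nonnegative and then nonpositive, and its average is $g_k$. By (6.2), $z$ is admissible. Moreover, on the whole interval,
$$u_ks+(q-1)s_++b_kz=H(u_k,b_k).$$
Using $b\ge b_k$ and then (6.2),
$$\mathcal V(z)\ge\frac1K\sum_kH(u_k,b_k)-\frac1K\sum_k(u_k-1)g_k\ge\frac1K\sum_kH(u_k,b_k).$$
Finally, $H(u_k,b)\le H(u_k,b_k)+(b^2-b_k^2)/2$ on the $k$th interval. By Riemann integrability, the last average is at least $\Phi_q-o(1)$ as $K\to\infty$. ∎

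*Proof of Theorem 1.4(2).* Fix a small $\lambda>0$ and an admissible $z$ with $\mathcal V(z)\ge\Phi_q-\lambda$. Take $G$ from Lemma 5.1 with error $\lambda$. Let the algorithm make at most $T$ queries, and count its output as one more. By Lemma 5.1(2) and Markov's inequality, with probability at least $1-e^{-\lambda N}$,
$$\hat\mu(G)\le(T+1)^J\exp\Big(-N\int s_-+2\lambda N\Big).$$
Insert this bound and Lemma 5.1(1) into (1.1). Since $qs+(q-1)s_-=s+(q-1)s_+$, we obtain
$$\frac{q-1}ND_q(\mu\|\hat\mu)\ge\mathcal V(z)-qF_\beta-3q\lambda-(q-1)J\,\frac{\ln(T+1)}N.$$
Choose $\lambda$ small in terms of $\eta$, and then $c$ small in terms of $\eta$ and $z$. ∎

### 6.3 Location of the threshold

*Proof of Theorem 1.4(3).* For $\theta=u+q-1$,
$$h(\theta,b)\ge h(u,b)\iff b^2\le2u\theta\ln2.\tag{6.3}$$
The infimum in (1.3) is attained. Indeed, truncating $u$ at $\max\{1,\sup b/\sqrt{2\ln2}\}$ does not increase $H$, so Helly's selection theorem and bounded convergence apply. Let $u$ be a minimizer, let $\theta=u+q-1$, and put $\hat b=q\beta\sqrt{\hat A'}$. Then
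$$\Phi_q\ge\int h(\theta,b)\ge\int h(\theta,\hat b)\ge\int\min_{\theta'\ge q}h(\theta',\hat b)=qF_\beta.\tag{6.4}$$
The second inequality follows by integration by parts, because $1/\theta$ is non-decreasing and $A\le\hat A$, with equality at $0$ and $1$. Thus $\mathcal R_q\ge0$.

If $\beta\le\beta_{\min}/\sqrt q$, then $b^2\le2q\ln2$. By (6.3), the choice $u\equiv1$ has value $q(\ln2+\beta^2/2)=qF_\beta$. So $\mathcal R_q=0$.

Conversely, suppose $\mathcal R_q=0$. Equality in the first and third steps of (6.4) gives, almost everywhere,
$$b^2\le2u\theta\ln2,\qquad\theta=\max\big\{q,\ \hat b/\sqrt{2\ln2}\big\}.$$
Suppose the initial interval on which $\hat b>q\sqrt{2\ln2}$ has length $t_0>0$. Almost everywhere on it, $b^2<2\theta^2\ln2=\hat b^2$. Hence $A(t_0)<\hat A(t_0)$. This implies that $t_0<1$ and that $\hat A$ is affine near $t_0$, contradicting the definition of $t_0$. Therefore $\theta=q$ and $u=1$ almost everywhere. So $b^2\le2q\ln2$ almost everywhere, and right-continuity gives $\beta\le\beta_{\min}/\sqrt q$.

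When $A(t)=t$, the function $b=q\beta$ is constant, and we may minimize pointwise. By (6.3), $H(\cdot,b)$ decreases up to the positive root of $u(u+q-1)=b^2/(2\ln2)$ and increases afterwards. This root is at least $1$ when $\beta\ge\beta_{\min}/\sqrt q$. The minimum value is
$$(2u+q-1)\ln2=\ln2\,\sqrt{(q-1)^2+2b^2/\ln2},$$
which gives the stated formula. ∎

*Proof of Theorem 1.3(2).* By Theorem 1.4(3), $\mathcal R_q>0$. Apply Theorem 1.4(2) with $\eta=\mathcal R_q/2$. ∎

## 7 Conclusion

Throughout the phase $\beta<\beta_{\min}$, a polynomial-time sampler can avoid overweighting any leaf. Covering all rare events in the sense of $D_q(\mu\|\hat\mu)$ is harder, and is efficiently possible exactly when $q\le\beta_{\min}^2/\beta^2$. The same ratio determines the optimal tail of the running time of an exact sampler. These lower bounds hold for all algorithms, and not only for Markov chains.

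We have not optimized the polynomial factors in the upper bounds, and Theorem 1.5 does not cover $\beta=\beta_{\min}$. It would be interesting to know how $\mathcal R_q$ decreases when $e^{rN}$ queries are allowed, for fixed $r>0$. We also do not know whether mean-field spin glasses have analogous $q$-dependent thresholds in the range where total variation sampling is efficient.

## A Calculations

*Proof of Lemma 2.2.* The Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_ix_i(U_i-1)\Big\|_r\le C\,\Big\|\Big(\sum_ix_i^2(U_i-1)^2\Big)^{1/2}\Big\|_r\le C\|x\|_{\min\{r,2\}}.$$
Its constant is bounded when $r$ is bounded. The second step uses subadditivity of $t\mapsto t^{r/2}$ if $r\le2$, and Minkowski's inequality in $L^{r/2}$ if $r\ge2$.

In both cases $\|x\|_{\min\{r,2\}}^2\le\|x\|_1\|x\|_r$. For $r\le2$ this holds because $\|x\|_r\le\|x\|_1$. For $r\ge2$ it holds because $\|x\|_2^2\le\|x\|_1\|x\|_\infty$. By the arithmetic–geometric mean inequality, for $\lambda\in(0,1]$,
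$$\Big\|\sum_ix_iU_i\Big\|_r\le(1+\lambda)\|x\|_1+C\lambda^{-1}\|x\|_r.$$
Convexity gives $(y_1+y_2)^r\le(1+\lambda)^{r-1}y_1^r+(1+\lambda^{-1})^{r-1}y_2^r$ for $y_1,y_2\ge0$. Hence
$$\mathbb E\Big(\sum_ix_iU_i\Big)^r\le(1+\lambda)^{2r-1}\|x\|_1^r+C\lambda^{-(2r-1)}\|x\|_r^r.$$
Take $\lambda=\eta/(4r)$, so that $(1+\lambda)^{2r-1}\le e^{\eta/2}\le1+\eta$. ∎
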